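# When memory loss is mutation: an exact threshold for populations of ideas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nicole, Sollich and Galla turned Sato–Crutchfield learning into an evolutionary process by adding an entropic, frequency-dependent term to the fitness of ideas. We ask how much of this addition can be replaced by ordinary mutation when ideas may carry hidden heritable labels. We work in the infinite-population limit, with payoffs in a convex set that has bounded payoff differences and contains indifference in its interior. We prove that a learning rule with fading memory can be approximated arbitrarily well by mutation and selection on payoffs alone if and only if its total payoff is a convex, nondecreasing function of the payoff history. For Sato–Crutchfield learning with $S$ actions, memory-loss parameter $\lambda$ and arbitrary payoff differences up to $d$, this holds exactly when $d/\lambda\le 1+W(1/((S-1)e))$, where $W$ is the Lambert function. Beyond the threshold we determine the least range of a frequency-independent fitness term that restores the approximation. At this least range, the intensity of selection must diverge as the error vanishes.

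## 1. Introduction

A player who learns from experience shifts probability towards actions that have paid well, much as a population shifts towards types that reproduce well. Börgers and Sarin [1] made this precise for a model of reinforcement learning, and pictured a mixed strategy as a population of ideas in the player's mind. When old payoffs are discounted, the replicator equation acquires a term that pushes the strategy towards the uniform one [2]. This term is often read as mutation [3]. It is nonlinear in the frequencies, however, so no fixed rates of mutation between actions produce it.

Nicole, Sollich and Galla [4] gave the resulting Sato–Crutchfield equations an individual-based form. In their birth-death process an idea of frequency $x_i$ receives the extra fitness $-\lambda\ln x_i$. They concluded that fitness has to be augmented in order to describe memory loss, and contrasted the absorbing states of their process with the absence of fixation under mutation. The payoff part of their process can be realized by meetings of three ideas. The entropic part uses the frequencies in the whole population, and its range grows like $\lambda\ln N$ with the population size $N$.

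Their comparison with mutation uses one type per action. But ideas that prescribe the same action may differ in a heritable label, and labels can store information about the past. Such populations are formally hidden Markov filters [5], and in online learning they give a rich family of algorithms [6]. Learning algorithms have also been designed to follow replicator-mutator dynamics [7]. We know of no result that says which prescribed learning rules can be reached in this way.

The purpose of this paper is to answer that question, and with it to find how far the augmentation of fitness in [4] can be reduced. In the setting of Sec. 2 (infinite populations, fading memory, and a convex payoff set surrounding indifference) we characterize the rules that mutation and selection can approximate. For Sato–Crutchfield learning we then prove a lower bound on any frequency-independent addition to fitness, valid for every set of labels, and construct populations that attain it. The bound is zero exactly when logit choice never earns more than $\lambda$ above the worst action.

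The necessary conditions rest on known facts. Equilibrium mean fitness is convex in the fitness values [8], and its derivatives are ancestral frequencies and hence nonnegative [9]. Varying environments can be treated by weighting lines of descent [10]. It is also known that the mean payoff of logit choice, called the Boltzmann operator in reinforcement learning, is not a non-expansion [11]. Our contribution is the converse, that convexity and monotonicity are the only obstructions, together with the exact constants that follow.

In Sec. 2 we define learning rules and populations of labelled ideas. Sec. 3 gives the general characterization. In Sec. 4 we apply it to memory loss, discuss games studied in [4], and pass to finite populations. Sec. 5 is a summary. The construction, and the proof that strong selection is needed, are in the Supplementary Material.

## 2. Learning rules and mutation-selection dynamics

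### 2.1 Payoffs and fading memory

A player has $S\ge2$ actions, and $\Delta$ denotes the simplex of mixed strategies. We write $\mathbf 1=(1,\dots,1)$, $|v|=\max_i|v_i|$ and $\|v\|=\max_i v_i-\min_i v_i$.

A *payoff set* is a closed convex set $K\subset\mathbb R^S$ that is invariant under adding multiples of $\mathbf 1$, has $0$ in its interior, and on which $\|\cdot\|$ is bounded. One example is
$$K_d=\{\pi:\|\pi\|\le d\},\qquad d>0.$$
Another is the set $\{\mathbf A x^B+a\mathbf 1\}$ of payoff vectors that an opponent can produce in a game with matrix $\mathbf A$, provided $0$ is an interior point. The section $H=\{\pi\in K:\sum_i\pi_i=0\}$ is compact. A *stream* is a bounded measurable map $\pi:\mathbb R\to K$.

Adapting a notion from systems theory [12], we say that a quantity $F[\pi](t)$ has *fading memory* if for every $\varepsilon>0$ there are $T_0,\zeta>0$ such that
$$\sup_{0\le s\le T_0}\Big\|\int_{t-s}^{t}\pi-\int_{t'-s}^{t'}\pi'\Big\|\le\zeta\quad\Longrightarrow\quad |F[\pi](t)-F[\pi'](t')|\le\varepsilon. \tag{1}$$
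Such a quantity depends only on past payoff differences. It is uniformly continuous in $t$, uniformly over streams. A *learning rule* is a quantity $x[\pi](t)\in\Delta$ with fading memory.

### 2.2 Sato–Crutchfield learning

For $\Gamma,\lambda>0$ the Sato–Crutchfield equation is
$$\dot x_i=\Gamma x_i\Big[\pi_i-\pi\cdot x-\lambda\Big(\ln x_i-\sum_jx_j\ln x_j\Big)\Big].$$
With $\alpha=\Gamma\lambda$ it is solved by
$$x=\sigma(q),\qquad \sigma_i(q)=\frac{e^{q_i/\lambda}}{\sum_je^{q_j/\lambda}},\qquad q(t)=\alpha\int_0^\infty e^{-\alpha s}\pi(t-s)\,ds. \tag{2}$$
Here $q(t)\in K$ and $\dot q=\alpha(\pi-q)$. Integration by parts gives $q(t)=\alpha^2\int_0^\infty e^{-\alpha s}\big(\int_{t-s}^t\pi\big)ds$, so (2) is a learning rule.

### 2.3 Populations of labelled ideas

A *model* consists of a finite set of types $\theta$, a matrix $M$ of mutation rates (a Markov generator), and an intensity of selection $w>0$. Type $\theta$ plays a strategy $z_\theta\in\Delta$ and pays a fixed cost $r_\theta$. None of these data depends on payoffs or frequencies. The fitness of type $\theta$ is $f_\theta=\pi(t)\cdot z_\theta-r_\theta$, and the frequencies obey the replicator-mutator equation
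$$\dot y_\theta=w\,y_\theta\Big(f_\theta-\sum_{\theta'}y_{\theta'}f_{\theta'}\Big)+\sum_{\theta'}y_{\theta'}M_{\theta'\theta}. \tag{3}$$
The population as a whole plays $X(t)=\sum_\theta y_\theta(t) z_\theta$. Only differences of costs matter, so we take $r_\theta\in[0,\rho]$. The number $\rho$ measures the augmentation of fitness in units of payoff.

**Definition.** A learning rule $x$ is *representable on $K$ at cost $\rho$* if for every $\varepsilon>0$ there are a model with costs in $[0,\rho]$ and a time $T$ such that
$$|X(t)-x[\pi](t)|\le\varepsilon$$
for every stream, every initial composition, and all times $t$ at least $T$ after the start.

At cost zero, fitness is the payoff and nothing else.

## 3. Evolution of labelled ideas: the case of general learning rules

### 3.1 A constraint on the total payoff

Start a model at time $0$. Let $\theta(s)$ be the Markov chain with generator $M$ and initial law $y(0)$. Equation (3) is the normalized form of a linear equation, and the Feynman–Kac formula gives
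$$X(t)=\frac1{Z_t}\,\mathbb E\Big[z_{\theta(t)}\,e^{w\int_0^tf_{\theta(s)}ds}\Big],\qquad Z_t=\mathbb E\Big[e^{w\int_0^tf_{\theta(s)}ds}\Big]. \tag{4}$$

**Lemma 1.** *For fixed $y(0)$, the functional $\Psi_t[\pi]=w^{-1}\ln Z_t$ is convex and nondecreasing on bounded $\mathbb R^S$-valued functions $\pi$. Adding $a\mathbf 1$ to $\pi$ increases it by $at$. If the costs lie in $[0,\rho]$, then*
$$0\le\int_0^t\pi\cdot X\,ds-\Psi_t[\pi]\le\rho t. \tag{5}$$

*Proof.* The exponent in (4) is affine and nondecreasing in $\pi$, and the law of $\theta(\cdot)$ does not depend on $\pi$. This gives monotonicity and, by Hölder's inequality, convexity. The shift property holds because $z_\theta\cdot\mathbf 1=1$. Finally, $\Psi_0=0$ and $\dot\Psi_t=\pi\cdot X-\sum_\theta y_\theta r_\theta$ almost everywhere. ∎

The proof uses only (4). It therefore also covers infinitely many types and non-Markovian mutation, as long as the type process is independent of the payoffs.

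### 3.2 The constraint is sufficient

The following converse is proved in Sec. A of the Supplement.

**Proposition 2.** *Let $x$ be a learning rule on a payoff set $K$, and let $J[\pi](t)\in[0,\rho]$ have fading memory. Suppose that for every $t>0$*
$$\Phi_t[\pi]=\int_0^t\big(\pi\cdot x[\pi]-J[\pi]\big)\,ds$$
*is convex and nondecreasing on streams that vanish at negative times. Then $x$ is representable on $K$ at cost $\rho$. The models can be chosen with irreducible $M$, with every type playing a pure action, and with every action played by some type.*

A convex nondecreasing functional is an upper envelope of affine ones, and here each affine one can be read as a plan of play fixed in advance. An idea carries a list of plans of different ages. Mutation discards the oldest plan and adds a new one at random. Selection favours the plans that have done best, and these turn out to prescribe the learner's current strategy.

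**Theorem 3.** *A learning rule $x$ with fading memory is representable on a payoff set $K$ at cost zero if and only if, for every $t>0$, its total payoff*
$$G_t[\pi]=\int_0^t\pi\cdot x[\pi]\,ds$$
*is convex and nondecreasing on streams that vanish at negative times.*

*Proof.* Sufficiency is Proposition 2 with $J=0$. For necessity, start each approximating model at its time $-T$. Its composition at time $0$ is then the same for all the streams considered. By (5) with $\rho=0$, $G_t$ is a pointwise limit of the convex nondecreasing functionals $\Psi_t$. ∎

**Finite recall.** As a first application, let the player respond by $\sigma$ to the plain average of the payoffs over the last $\tau$ units of time. Take $\pi(s)=av\sin\Omega s$ for $s\ge0$, with $v\cdot\mathbf 1=0$ and $v\cdot v=1$. Expanding $\sigma$ at $0$ gives
$$\lim_{a\to0}\frac{G_t[\pi]+G_t[-\pi]}{a^2}=\frac{\sin\Omega\tau}{S\lambda\,\Omega\tau}\,t+O(1)\qquad(t\to\infty).$$
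For $\Omega\tau=3\pi/2$ and large $t$ this is negative, whereas $G_t[0]=0$. Convexity fails, so this form of forgetting is never representable at cost zero, however small the payoffs. Exponential discounting behaves differently.

## 4. Memory loss and the least augmentation of fitness

### 4.1 A lower bound that is attained

Against a constant payoff vector $\pi$, the learner (2) eventually earns
$$b(\pi)=\pi\cdot\sigma(\pi)$$
per unit time. Let $\mathcal C$ be the class of convex nondecreasing functions $c:\mathbb R^S\to\mathbb R$ with $c(\pi+a\mathbf 1)=c(\pi)+a$. Its members are 1-Lipschitz for $|\cdot|$. Any sequence in $\mathcal C$ that is bounded at $0$ therefore has a subsequence converging pointwise to a member of $\mathcal C$. Define
$$\underline b=\sup\{c\in\mathcal C:\ c\le b\text{ on }K\},\qquad R(K)=\max_{K}\,(b-\underline b). \tag{6}$$
The function $\min_i\pi_i$ takes part in the supremum, and every participant is at most $\max_i\pi_i$. Hence $\underline b\in\mathcal C$.

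**Theorem 4.** *Let $K$ be a payoff set and $\Gamma,\lambda>0$.*

*(a) Suppose a model with costs in $[0,\rho]$, started from a fixed composition, satisfies*
$$\limsup_{t\to\infty}\Big|\frac1t\int_0^t\pi\cdot X\,ds-b(\pi)\Big|\le\varepsilon$$
*for every constant $\pi\in K$. Then $\rho+2\varepsilon\ge R(K)$.*

*(b) Sato–Crutchfield learning is representable on $K$ at cost $\rho$ if and only if $\rho\ge R(K)$.*

The cost needed to match long-run earnings against stationary opponents is thus enough to follow the learner's whole strategy against every opponent.

*Proof.* (a) Restricted to constant streams, $\Psi_t/t$ belongs to $\mathcal C$ and its value at $0$ lies in $[-\rho,0]$. Let $c$ be a subsequential limit as $t\to\infty$. By (5),
$$b-\rho-\varepsilon\le c\le b+\varepsilon\quad\text{on }K.$$
Hence $\underline b\ge c-\varepsilon\ge b-\rho-2\varepsilon$ on $K$.

(b) Necessity follows from (a). For sufficiency put $J[\pi](t)=(b-\underline b)(q(t))$. This lies in $[0,R(K)]$ and has fading memory. Let $\psi(q)=\lambda\ln\sum_ie^{q_i/\lambda}$, so that $\nabla\psi=\sigma$. Substituting $\pi=q+\dot q/\alpha$ gives, for streams that vanish at negative times,
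$$\Phi_t[\pi]=\frac{\psi(q(t))-\psi(0)}{\alpha}+\int_0^t\underline b(q(s))\,ds.$$
Both $\psi$ and $\underline b$ are convex and nondecreasing, and $q$ is a linear, order-preserving function of $\pi$. Proposition 2 applies. ∎

### 4.2 The threshold

Let $W$ be the inverse of $s\mapsto se^s$ on $[0,\infty)$, and set
$$\kappa_S=1+W\Big(\frac1{(S-1)e}\Big),\qquad R_\infty=\lambda\,W\Big(\frac{S-1}e\Big).$$
The constants $\kappa_S$ decrease from $\kappa_2\approx1.2785$ towards $1$.

**Theorem 5.** *Let $K$ be a payoff set.*

*(a) $R(K)=0$ if and only if $b(\pi)-\min_i\pi_i\le\lambda$ for all $\pi\in K$. In particular,*
$$R(K_d)=0\iff d\le\kappa_S\lambda.$$

*(b) $R(K)<R_\infty$, and $R(K_d)\to R_\infty$ as $d\to\infty$.*

*(c) If $S=2$ and $d=\max_K\|\pi\|\ge\kappa_2\lambda$, then*
$$R(K)=\lambda W(1/e)-\frac d{1+e^{d/\lambda}}.$$

*Proof.* (a) With $x=\sigma(\pi)$, differentiation gives
$$\partial_ib=x_i\Big(1+\frac{\pi_i-b}\lambda\Big),\qquad v\cdot\nabla^2b\,v=\frac1\lambda\sum_ix_i\Big(2+\frac{\pi_i-b}\lambda\Big)(v_i-v\cdot x)^2.$$
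If $R(K)=0$, then $b$ is nondecreasing on $K$. Since $K$ is the closure of its interior, the first formula gives the stated condition. Conversely, the condition makes $b$ convex on $K$, with gradient in $\Delta$. Its tangent planes at points of $K$ then take part in (6), so $\underline b=b$ on $K$.

For $K_d$ we may assume $\pi_1=0\le\pi_j\le d$. The inequality $b\le\lambda$ then reads
$$\sum_{j\ge2}(\pi_j/\lambda-1)\,e^{\pi_j/\lambda}\le1.$$
Each term increases with $\pi_j$. The worst case is $\pi_j=d$ for all $j\ge2$, which gives $d\le\kappa_S\lambda$.

(b) Put $W_*=R_\infty/\lambda$ and $s_j=(\max_i\pi_i-\pi_j)/\lambda$. In the sum $\sum_j(s_j-W_*)e^{-s_j}$ one term equals $-W_*$, and each of the others is at most $e^{-1-W_*}=W_*/(S-1)$. The sum is therefore nonpositive, which says that $b\ge\max_i\pi_i-R_\infty$. The right-hand side belongs to $\mathcal C$, so
$$b-\underline b\le R_\infty-(\max_i\pi_i-b).$$
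This is less than $R_\infty$ unless $\pi$ is a multiple of $\mathbf 1$, and in that case $b=\underline b$. Compactness of $H$ gives $R(K)<R_\infty$.

Next consider $\pi^s=(0,-s,\dots,-s)$. The learner's loss is
$$L(s)=-b(\pi^s)=\frac{(S-1)s}{S-1+e^{s/\lambda}}.$$
If $s<s'$ and both vectors lie in $K$, then $\underline b(\pi^{s'})\le\underline b(\pi^s)\le b(\pi^s)$. Therefore
$$R(K)\ge L(s)-L(s'). \tag{7}$$
Since $L(\lambda+R_\infty)=R_\infty$ and $L(s')\to0$ as $s'\to\infty$, the limit follows.

(c) For $S=2$, the function $L$ increases up to $s=\kappa_2\lambda$, where it equals $\lambda W(1/e)$, and then decreases. After relabelling the actions if necessary, (7) with $s=\kappa_2\lambda$ and $s'=d$ gives the lower bound. For the upper bound take
$$c(\pi)=\max_i\pi_i-L\big(\min\{\|\pi\|,\kappa_2\lambda\}\big).$$
This equals $b$ on $K_{\kappa_2\lambda}$ and continues it affinely, with continuous gradient, on either side. By the proof of (a), $c\in\mathcal C$. Moreover $0\le b-c\le L(\kappa_2\lambda)-L(d)$ on $K$. ∎

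Inequality (7) explains the threshold. Once a bad action is bad enough, making it worse *helps* the learner, who abandons it exponentially fast. A population governed by payoffs and mutation alone can never gain from a lower payoff.

Operating at the least cost has a price, which we establish in Sec. B of the Supplement.

**Proposition 6.** *Let $\rho<R_\infty$, for instance $\rho=R(K)$. In any sequence of models with costs in $[0,\rho]$ that represents Sato–Crutchfield learning on $K$ with errors tending to zero, the intensity of selection $w$ tends to infinity.*

### 4.3 Examples

**Matching Pennies game.** With payoffs $\pm1$, the difference $\pi_1-\pi_2$ ranges over $[-2,2]$. Memory loss can be replaced entirely by mutation if and only if
$$\lambda\ge2/\kappa_2\approx1.564.$$
At the value $\lambda=0.3$ used in [4], the least cost is $R\approx0.081$. For comparison, the entropic term at $N=100$ produces fitness differences of up to $\lambda\ln99\approx1.38$.

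**Hyperbolic game.** For the matrices $\mathrm{diag}(2,1)$ and $\mathrm{diag}(1,2)$ of [4], the payoff differences range over $[-1,2]$ and $[-2,1]$. The threshold is again $2/\kappa_2$. At $\lambda=0.6$ and $0.8$ the least costs are about $0.098$ and $0.071$.

**Games with many actions.** Suppose a cost-free model, started from a fixed composition, reproduces the long-run probability of action 1 to within $\varepsilon$ against both $\pi^s$ and $\pi^{s'}$, where $0<s<s'$. Monotonicity in Lemma 1 gives $L(s)-\varepsilon s\le L(s')+\varepsilon s'$, so
$$\varepsilon\ge\frac{L(s)-L(s')}{s+s'}.$$
For Matching Pennies at $\lambda=0.3$, taking $s=\kappa_2\lambda$ and $s'=4.5\lambda$ gives $\varepsilon>0.039$. With many actions, take $s=\lambda(\ln S-\ln\ln S)$ and $s'=\lambda(\ln S+\ln\ln S)$. Then $L(s)/s\to1$ and $L(s')/s'\to0$ as $S\to\infty$, so the bound tends to $1/2$. When these payoffs are allowed, no mutation scheme is even a rough substitute for memory loss.

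### 4.4 Birth-death dynamics in finite populations

Consider a two-player game with $S$ actions each and fully mixed initial strategies $x^A(0)$ and $x^B(0)$. Choose $d$ so that $K_d$ contains all payoff vectors and both vectors $q^\mu(0)=\lambda\ln x^\mu(0)$, $\mu\in\{A,B\}$. Take a model for $K_d$ at cost $R(K_d)$, of the form given by Proposition 2. Give each player $N$ ideas, which mutate independently at the rates $M$.

In each population, meetings take place at total rate $Nw/\gamma$, where $\gamma=1/(d+R_\infty)$. As in the triplet scheme of [4], a primary and a secondary idea are drawn at random, and both play one random idea of the opponent. Let $F_1$ and $F_2$ be their payoffs minus their costs. The primary idea replaces the secondary one with probability $\frac12[1+\gamma(F_1-F_2)]$, which lies in $[0,1]$ for every $N$. No idea needs to know a frequency.

**Corollary 7.** *For all $\Gamma,\lambda,\varepsilon>0$ and $t_1<\infty$, the model can be chosen independently of $N$ with the following property. From suitable initial states, with probability tending to one as $N\to\infty$, the action frequencies stay within $\varepsilon$ of the two-player Sato–Crutchfield trajectory on $[0,t_1]$. For every $N$ the process is irreducible, so no action is lost permanently.*

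*Proof.* Kurtz's theorem [13] states that a density-dependent jump process with finitely many jump directions and Lipschitz rates converges in probability to the solution of its rate equation, uniformly on bounded time intervals, if the initial states converge. Here the rate equation is (3) for each player.

As limiting initial composition, take the result of running the model for time $T$ under the constant payoff $q^\mu(0)$. Define $\hat q^A$ as the solution of $\frac{d}{dt}\hat q^A=\alpha(\mathbf AX^B-\hat q^A)$ with $\hat q^A(0)=q^A(0)$, and define $\hat q^B$ likewise. If the model has error $\varepsilon'$, then $|X^\mu-\sigma(\hat q^\mu)|\le\varepsilon'$ for all $t\ge0$. Thus $(\hat q^A,\hat q^B)$ solves the two-player learning equations up to an error $O(\varepsilon')$. Gronwall's inequality gives the claim for small $\varepsilon'$. Irreducibility follows from that of $M$. ∎

## 5. Summary and outlook

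For rules with fading memory on a payoff set $K$, approximation by mutation and selection is equivalent to convexity and monotonicity of the total payoff. For Sato–Crutchfield learning on $K_d$, this settles how far the augmentation of fitness in [4] can be reduced by mutation among labelled ideas. If $d\le\kappa_S\lambda$, it can be removed. Otherwise a frequency-independent term of range $R(K_d)$ is necessary and sufficient.

The lower bounds concern the deterministic limit with frequency-independent costs and mutation rates. They do not cover frequency-dependent schemes such as that of [4]. Nor do they cover time averages in finite populations, where genetic drift can produce Boltzmann distributions [14]. If a game's payoff vectors do not surround indifference, the construction applies to a larger payoff set, but we do not claim that its cost is minimal for that game.

Our populations use very many types and strong selection, and Corollary 7 needs correspondingly large $N$. Proposition 6 shows that strong selection is unavoidable at the least cost. The optimal growth of $w$ and of the number of types as $\varepsilon\to0$ remains open.

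## Bibliography

1. T. Börgers and R. Sarin. Learning through reinforcement and replicator dynamics. *J. Econ. Theory* 77, 1–14 (1997).
2. Y. Sato and J. P. Crutchfield. Coupled replicator equations for the dynamics of learning in multiagent systems. *Phys. Rev. E* 67, 015206 (2003).
3. K. Tuyls, K. Verbeeck and T. Lenaerts. A selection-mutation model for Q-learning in multi-agent systems. *Proc. AAMAS*, 693–700 (2003).
4. R. Nicole, P. Sollich and T. Galla. Stochastic evolution in populations of ideas. *Sci. Rep.* 7, 40580 (2017). arXiv:1609.04443.
5. Ö. D. Akyıldız. A probabilistic interpretation of replicator-mutator dynamics. arXiv preprint (2017).
6. W. M. Koolen and S. de Rooij. Universal codes from switching strategies. *IEEE Trans. Inf. Theory* 59 (2013). arXiv:1311.6536.
7. J. Bauer, S. West, E. Alonso and M. Broom. Mutation-bias learning in games. arXiv:2405.18190 (2024).
8. J. E. Cohen. Convexity of the dominant eigenvalue of an essentially nonnegative matrix. *Proc. Amer. Math. Soc.* 81, 657–658 (1981).
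9. J. Hermisson, O. Redner, H. Wagner and E. Baake. Mutation-selection balance: ancestry, load, and maximum principle. *Theor. Popul. Biol.* 62, 9–46 (2002).
10. S. Leibler and E. Kussell. Individual histories and selection in heterogeneous populations. *Proc. Natl. Acad. Sci. USA* 107, 13183–13188 (2010).
11. M. L. Littman. *Algorithms for Sequential Decision Making*. PhD thesis, Brown University (1996). See also K. Asadi and M. L. Littman, An alternative softmax operator for reinforcement learning, *Proc. ICML* (2017), arXiv:1612.05628.
12. S. Boyd and L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.* 32, 1150–1161 (1985).
13. T. G. Kurtz. Solutions of ordinary differential equations as limits of pure jump Markov processes. *J. Appl. Probab.* 7, 49–58 (1970).
14. G. Sella and A. E. Hirsh. The application of statistical physics to evolutionary biology. *Proc. Natl. Acad. Sci. USA* 102, 9541–9546 (2005).

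---

# Supplementary Material

## A. Construction of the population

Here we prove Proposition 2. Constants implied by $O(\cdot)$ depend only on $K$, $S$ and $\rho$. Let $\omega(h)$ be a modulus of continuity in time for both $x$ and $J$, uniform over streams, with $\omega(h)\to0$ as $h\to0$.

We use numbers $\eta\in(0,1)$ and $\delta,\beta>0$, and integers $\ell,n,m\ge2$. Their values are fixed in Sec. A.4. We write $h=\ell\delta$, and $k'=k+\ell-1$ for any integer $k$.

### A.1 Plans

Identify $u=(u_1,\dots,u_k)\in K^k$ with the stream that equals $u_j$ on $[(j-1)\delta,j\delta)$ and vanishes elsewhere. Put $\phi_k(u)=\Phi_{k\delta}[u]$.

The function $\phi_k$ is convex and nondecreasing, and it increases by $\delta a$ when $a\mathbf 1$ is added to one of the $u_j$. At interior points it therefore has subgradients, all of the form $\delta(p_1,\dots,p_k)$ with $p_j\in\Delta$. Since $0\le J\le\rho$,
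$$\phi_k(u)-\rho\delta\le\phi_{k+1}(u,0)\le\phi_k(u). \tag{S1}$$

A *plan* consists of a real number $C$, strategies $p_1,\dots,p_{n'}\in\Delta$ and costs $r_1,\dots,r_{n'}\in\{0,\rho\}$. Its *score* after $k$ steps is
$$V_k(u)=C+\delta\sum_{j\le k}(p_j\cdot u_j-r_j).$$
The plan is *admissible* if $V_k\le\phi_k$ on $K^k$ for all $1\le k\le n'$.

**Lemma S1.** *For every $k\le n'$ and every interior point $u^*$ of $K^k$, some admissible plan has $V_k(u^*)=\phi_k(u^*)$.*

*Proof.* Take $r_1=\dots=r_k=0$, and choose $C,p_1,\dots,p_k$ so that $V_k$ supports $\phi_k$ at $u^*$. For $j<k$, (S1) gives
$$V_j(u)=V_k(u,0,\dots,0)\le\phi_k(u,0,\dots,0)\le\phi_j(u).$$

Now suppose the plan is defined up to step $j\ge k$, with $V_j\le\phi_j$. For $v\in K$ put
$$g(v)=\inf_{u\in K^j}\big[\phi_{j+1}(u,v)-V_j(u)\big].$$
This function is convex and nondecreasing, never equals $+\infty$, and satisfies $g(v+a\mathbf 1)=g(v)+\delta a$. By (S1), $g(0)\ge-\rho\delta$. Since $0$ is interior to $K$, the function $g$ is finite on $K$ and has a subgradient $\delta p_{j+1}$ at $0$, with $p_{j+1}\in\Delta$.

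Thus $g(v)\ge\delta(p_{j+1}\cdot v-\rho)$. Setting $r_{j+1}=\rho$ gives $V_{j+1}\le\phi_{j+1}$, and induction completes the plan. ∎

The set $(1-\eta)H$ is compact and lies in the interior of $K$, and convex functions are continuous at interior points. There is therefore a *finite* set $\mathcal P$ of admissible plans with
$$\max_{\mathcal P}V_k\ge\phi_k-\delta\quad\text{on }((1-\eta)H)^k,\qquad 1\le k\le n'. \tag{S2}$$

### A.2 Successful plans imitate the learner

For a plan and $k\le n$, define the average $\bar p_k=\ell^{-1}\sum_{j=k}^{k'}p_j$.

**Lemma S2.** *Let $u\in((1-\eta)H)^{k'}$ and $\tau=(k-1)\delta$. If an admissible plan has $V_{k'}(u)\ge\phi_{k'}(u)-\xi$, then*
$$|\bar p_k-x[u](\tau)|=O\Big(\frac{\omega(h)+\xi/h}{\eta}\Big).$$

*Proof.* For $v\in\eta H$, obtain $u^v\in H^{k'}$ by adding $v$ to the last $\ell$ entries of $u$. The two streams agree before $\tau$. On $[\tau,\tau+h]$ their values of $x$ and $J$ stay within $\omega(h)$ of the common values at $\tau$. Hence
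$$\phi_{k'}(u^v)-\phi_{k'}(u)=h\,v\cdot x[u](\tau)+O(h\,\omega(h)).$$
On the other hand, $V_{k'}(u^v)-V_{k'}(u)=h\,v\cdot\bar p_k$. Admissibility at $u^v$ now gives
$$v\cdot(\bar p_k-x[u](\tau))\le\xi/h+O(\omega(h)).$$
The vector in parentheses has zero sum, and $H$ contains a ball around $0$ in the zero-sum hyperplane. Maximizing over $v\in\eta H$ proves the claim. ∎

### A.3 Types, mutation and selection

A type is a list $(P_1,\dots,P_n)\in\mathcal P^n$ together with a clock in $\mathbb Z/m\mathbb Z$. Its strategy and cost are
$$z_\theta=\frac{1-\eta}n\sum_{k=1}^n\bar p_k(P_k)+\frac\eta S\mathbf 1,\qquad r_\theta=\frac1n\sum_{k=1}^nr_{k'}(P_k)\in[0,\rho].$$
The intensity of selection is $w=n\beta$.

The clock advances by one at rate $m/\delta$. Each return to zero is called a *tick*. At a tick the list becomes $(P,P_1,\dots,P_{n-1})$, where the new plan $P$ is drawn from
$$\nu(P)\propto\exp\Big[\beta\Big(C-\delta\sum_{j<\ell}r_j\Big)\Big].$$
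These rules define an irreducible generator $M$.

### A.4 Accuracy

Fix a stream $\pi$ and a time $t$. Adding multiples of $\mathbf 1$ changes neither $x$ nor $X$, so we may assume that $\pi$ takes values in $H$. Put $T=(n+1)\delta$. We apply (4) on the interval $[t-T,t]$, with an arbitrary composition at time $t-T$. All estimates below are uniform in this composition, in $\pi$ and in $t$.

**Regular ticks.** Call the sequence of ticks *regular* if:

- at least $n$ ticks fall in $(t-T,t]$;
- the gaps between the last $n$ of them differ from $\delta$ by at most $\delta/n$;
- the last one is within $2\delta$ of $t$.

Under the mutation process the gaps are independent, with mean $\delta$ and variance $\delta^2/m$. The wait for the first tick is stochastically no longer than a gap. By Chebyshev's inequality, applied to this wait and to the next $2n+2$ gaps, the sequence is regular with probability tending to one as $m\to\infty$.

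The weights in (4) are bounded above and below by positive constants independent of $m$. The weighted probability of irregular sequences therefore also tends to zero.

**The weight of a plan.** Condition on a regular sequence. The $n$ plans present at time $t$ are independent draws from $\nu$. Fitness is a sum over plans, so the weight in (4) is a product of one factor for each present plan and a factor that involves only discarded plans. Each present plan is thus reweighted separately.

Consider the plan in position $k$. It entered at some time $t_0$, and has since passed through $k-1$ complete gaps and a final interval of length at most $2\delta$. For $1\le i<k$, let $u_i\in H$ be the average of $\pi$ over the $i$-th of these gaps. Put $u_i=0$ for all other integers $i$, and define
$$\tilde u_j=\frac{1-\eta}\ell\sum_{i=j-\ell+1}^ju_i\in(1-\eta)H,\qquad 1\le j\le k'.$$
Up to an additive normalization, $\beta^{-1}$ times the logarithm of the plan's weighted probability is
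$$C-\delta\sum_{j<\ell}r_j+\delta\sum_{i=1}^{k-1}\big[(1-\eta)\bar p_i\cdot u_i-r_{i'}\big]+O(\delta)=V_{k'}(\tilde u)+O(\delta). \tag{S3}$$
The error on the left collects the final interval and at most $n$ gap errors of size $\delta/n$. The equality follows by exchanging the sums over $i$ and $j$.

By (S2) and (S3), there is a constant $C_1=O(1)$ such that the plans with $V_{k'}(\tilde u)<\phi_{k'}(\tilde u)-C_1\delta$ have total weighted probability at most $|\mathcal P|e^{-\beta\delta}$. For all other plans, Lemma S2 gives
$$|\bar p_k-x[\tilde u](\tau)|=O\Big(\frac{\omega(h)+1/\ell}\eta\Big),\qquad \tau=(k-1)\delta. \tag{S4}$$

**Comparison with the true history.** Regularity gives $t-t_0=\tau+O(\delta)$. For $0\le s\le\tau$ we also have
$$\int_0^su=\int_{t_0}^{t_0+s}\pi+O(\delta),\qquad \int_0^s\tilde u=(1-\eta)\int_0^su+O(h).$$
The second estimate holds because $\tilde u/(1-\eta)$ is an average of translates of $u$ by less than $h$.

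Given $\varepsilon>0$, take $T_0$ and $\zeta$ from (1) for the rule $x$. If $\tau\ge T_0$, the preceding estimates give
$$\sup_{0\le s\le T_0}\Big\|\int_{\tau-s}^\tau\tilde u-\int_{t-s}^t\pi\Big\|=O(\eta T_0+h). \tag{S5}$$
When the right-hand side is at most $\zeta$, it follows that $|x[\tilde u](\tau)-x[\pi](t)|\le\varepsilon$. The fraction of positions $k$ with $\tau<T_0$ is at most $(T_0/\delta+1)/n$.

**Choice of parameters.** We choose them in the following order.

1. Take $\eta\le\varepsilon$ so small that the term $O(\eta T_0)$ in (S5) is at most $\zeta/2$.
2. Take $h$ small and $\ell$ large, so that the term $O(h)$ in (S5) is at most $\zeta/2$ and (S4) is at most $\varepsilon$. This fixes $\delta=h/\ell$.
3. Take $n$ with $(T_0/\delta+1)/n\le\varepsilon$, and then choose $\mathcal P$ as in (S2).
4. Take $\beta$ with $|\mathcal P|e^{-\beta\delta}\le\varepsilon$.
5. Take $m$ so large that irregular sequences have weighted probability at most $\varepsilon$.

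Averaging over positions and tick sequences gives $|X(t)-x[\pi](t)|=O(\varepsilon)$. Only the interval $[t-T,t]$ was used, so this holds at every time at least $T$ after the start.

### A.5 Pure actions

Finally, enlarge each type $\theta$ by a current action, which is redrawn from $z_\theta$ at rate $\Lambda$. The enlarged type plays this action and pays $r_\theta$. All entries of $z_\theta$ are positive, so the enlarged chain is irreducible and every action occurs.

Let $D(s)$ be the unit vector of the current action minus $z_{\theta(s)}$. Condition on the path $\theta(\cdot)$ on $[t-T,t]$, and let $a(s)$ be the time elapsed since its last jump, or since $t-T$ if there has been none. The conditional mean of $D(s)$ is $O(e^{-\Lambda a(s)})$. A redraw erases the earlier action, so the conditional covariance of $D(s)$ and $D(s')$ is $O(e^{-\Lambda|s-s'|})$.

By dominated convergence, $\int_{t-T}^t\pi\cdot D\,ds\to0$ in $L^2$ as $\Lambda\to\infty$, uniformly over $H$-valued streams and initial types. The bounded weights in (4) may therefore be replaced by those of the original model, with error $o(1)$. These depend only on $\theta(\cdot)$, so the final action may then be replaced by $z_{\theta(t)}$, again with error $o(1)$.

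For large $\Lambda$ the enlarged model thus also has error $O(\varepsilon)$. Since $\varepsilon$ was arbitrary, Proposition 2 is proved. ∎

## B. Limits on the intensity of selection

Here we prove Proposition 6. Suppose that $w$ stays bounded along a subsequence of the models. Start each of them at its time $-T$, with zero payoffs until time $0$ and a constant payoff vector $\pi\in\mathbb R^S$ afterwards. The learner then has $q(t)=(1-e^{-\alpha t})\pi$.

Fix $t\ge0$, and let $Y=Z_tX(t)$ be the numerator in (4). The composition at time $0$ does not depend on $\pi$, so the functions
$$Y_i(\pi)\sum_je^{q_j(t)/\lambda}-Z_t(\pi)\,e^{q_i(t)/\lambda}$$
are entire in $\pi\in\mathbb C^S$. Because $w$ and the costs are bounded, they are locally uniformly bounded along the subsequence. They tend to zero on $K$, which has nonempty interior in $\mathbb R^S$. By Montel's theorem and the identity theorem, they tend to zero everywhere.

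For real $\pi$, the numbers $Z_t$ are bounded away from zero. Hence $X(t)\to\sigma(q(t))$ for every $t\ge0$ and every $\pi\in\mathbb R^S$, including those outside $K$.

Now divide (5) by $t$ and use the compactness property of $\mathcal C$ twice, first along the subsequence of models and then as $t\to\infty$. This produces $c\in\mathcal C$ with $0\le b-c\le\rho$ on all of $\mathbb R^S$. Thus $R(K_d)\le\rho$ for every $d$. By Theorem 5(b), $\rho\ge R_\infty$, contrary to assumption. ∎
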